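\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent{\bf Proof. }}

\begin{document}
\title{How many hops? A phase transition for local and global maximum likelihood in discrete graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The relaxed marginal likelihood estimates of Massam and Wang form a sequence, indexed by the radius $r$ of a neighbourhood, that ends with the global maximum likelihood estimate. The asymptotic variance decreases along this sequence. We determine when the asymptotic variance describes the actual error. For ferromagnetic models on a $d$-dimensional lattice with $p$ sites and $N$ observations, the answer changes exactly at the Curie point. Below the critical coupling, $O(\log p)$ observations suffice for every radius, and $O(\log N)$ hops reproduce the global estimate. Above it, the $r$-hop estimate can have a bias of order $\min(1,r^d/N)$. Radii beyond $N^{1/(2d)}$ are then harmful in the worst case, and the global estimate needs of the order of $p$ observations. We prove a matching upper bound on the bias for all binary hierarchical models of bounded degree. We also give a distributed estimate that, at every temperature, is as accurate in mean square as the global estimate over a bounded parameter set and needs only $O(\log p)$ observations.
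\end{abstract}

\section{Introduction}
We observe $N$ independent copies of a vector of $p$ discrete variables, Markov with respect to a known graph $G$, and wish to estimate the canonical parameter $\theta$. The global maximum likelihood estimate (mle) involves a partition function that is intractable for large $p$. It is therefore often replaced by the pseudo-likelihood estimate of Besag (1975), or by one of the distributed estimates of Wiesel and Hero (2012), Liu and Ihler (2012), Meng et al.\ (2013) and Mizrahi et al.\ (2014). Massam and Wang (2013) defined one-hop and two-hop marginal likelihood estimates for discrete models and proved that the asymptotic variances satisfy
\begin{equation}\label{order}
\mbox{var(one-hop)}\;\geq\;\mbox{var(two-hop)}\;\geq\;\mbox{var(global mle)}.
\end{equation}
Related comparisons are in Jan\v{z}ura (1997) and Liang and Jordan (2008). They suggest that one should use as many hops as one can afford.
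\vspace{3mm}

However, \eqref{order} concerns a fixed graph with $N\to\infty$, whereas the methods are meant for large graphs. There, local estimates are known to be accurate in every coordinate from $O(\log p)$ observations (Ravikumar et al., 2010; Vuffray et al., 2019). The finite sample comparisons with the global mle in Bradley and Guestrin (2012) and Massam and Wang (2015) bound errors summed over all coordinates, under eigenvalue conditions, and do not tell whether \eqref{order} survives. Phase transitions are usually seen as a difficulty for the local methods (Bento and Montanari, 2009; Koehler et al., 2023).
\vspace{3mm}

In this paper we find the range of validity of \eqref{order}. Take the lattice $\{1,\ldots,k\}^d$, $d\geq2$, with couplings in $[0,\beta]$ and bounded main effects. For $d=2$ this is the four-neighbour lattice of Massam and Wang's experiments. Let $\beta_c$ be the critical coupling, or Curie point, of the Ising model on $\mathbb{Z}^d$. Our main result (Theorems \ref{high} and \ref{low}, Corollary \ref{complexity}) is the following dichotomy.
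\begin{itemize}
\item If $\beta<\beta_c$, the global mle is accurate in every coordinate from $\Theta(\log p)$ observations, and the $r$-hop estimate differs from it by $O(e^{-cr})$.
\item If $\beta>\beta_c$, the global mle needs $\Theta(p)$ observations in the worst case, and the $r$-hop estimate can be off by $c\min(1,r^d/N)$. As soon as $r^d\gg\sqrt N$, it can be worse than the one-hop estimate by an unbounded factor.
\end{itemize}
Two further results need no assumption on the temperature or on the signs of the interactions. Theorem \ref{expansion} shows that the asymptotic variance is correct whenever the neighbourhood has $o(\sqrt N)$ vertices, so the radius $N^{1/(2d)}$ is sharp. Theorem \ref{dominate} shows that a distributed estimate, with a radius depending on $N$ only, loses nothing in mean square against the global mle or the global Bayes estimate.
\vspace{3mm}

A bias proportional to the number of nuisance parameters goes back to Neyman and Scott (1948), and the condition $p^2/N\to0$ to Portnoy (1988); see also Sur and Cand\`es (2019). In such examples the parameter of interest interacts directly with many nuisance parameters. On a lattice it interacts directly with only a few. But above $\beta_c$ a large ordered region behaves like a single variable with very many neighbours. We interlock two such regions. The small errors made along their interface add up to a spurious interaction between them, which the likelihood cancels by distorting one edge.
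\vspace{3mm}

We do not assume that the estimates exist; existence is part of each conclusion. Section 2 sets up the notation. Section 3 gives the results valid at every temperature, and Section 4 establishes the transition.

\section{Preliminaries}
\subsection{Binary hierarchical loglinear models}
Let $V$ be a set of $p$ vertices. Let $J$ be a family of nonempty subsets of $V$ that contains the singletons and is closed under taking nonempty subsets. The graph $G$ has an edge $u\sim v$ when $\{u,v\}\in J$. We assume that its degrees are at most $\Delta$. The model is
$$P_\theta(x)\propto\exp\ip{\theta}{T(x)},\qquad T_j(x)=\prod_{v\in j}x_v,\quad j\in J,\quad x\in\{-1,1\}^V,$$
a linear reparametrization of the model with values in $\{0,1\}$. The true parameter satisfies $\|\theta\|_\infty\leq\beta$. The sample is $X^1,\ldots,X^N$, and $\bar T$ is the sample mean of $T$. We write $|\cdot|$ for the Euclidean norm and $\KL$ for the Kullback--Leibler divergence.

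We fix $\varepsilon\in(0,1)$, and ``with high probability'' means with probability at least $1-\varepsilon$. The positive constants $c,C$, and those in $O(\cdot)$, depend only on $\Delta$, $\beta$ and $\varepsilon$, and may change from line to line. Each proof discards a bounded number of events, whose probabilities are made small by adjusting these constants.

If $\|\vartheta\|_\infty\leq\beta+1$, then under $P_\vartheta$ each variable takes each value with conditional probability at least some $c_0>0$, given any of the other variables.

\subsection{The local marginal likelihood estimates}
Let ${\cal M}$ be the set of vertices within $r$ hops of a vertex $v$. Let the buffer ${\cal B}$ consist of those with a neighbour outside ${\cal M}$, and put $U={\cal M}\setminus{\cal B}$. The relaxed marginal model has the parameters indexed by $J_U=\{j\in J:\,j\cap U\neq\emptyset\}$, together with all interactions within ${\cal B}$. Its densities are thus products of an arbitrary positive law for $x_{\cal B}$ and the conditional law of $x_U$. As observed by Massam and Wang (2015), the estimate of $(\theta_j,\,j\in J_U)$ therefore maximizes
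$$\ell_U(\vartheta)=\ip{\vartheta}{\bar T}-k_U(\vartheta),\qquad
k_U(\vartheta)=\frac1N\sum_{l=1}^N\log\sum_{x_U}\exp\ip{\vartheta}{T(x_U,X^l_{V\setminus U})},$$
where all vectors are restricted to $J_U$. We take this as the definition of $\hat\theta^U$ for any nonempty $U\subset V$, which we call a {\it window}, and we write $m=|U|$. The window $U=V$ gives the global mle $\hat\theta$. Note that $m\leq|J_U|\leq2^\Delta m$.

Let $Q_\vartheta$ be the following law of a pair $(l,x)$: the index $l$ is uniform, $x_{V\setminus U}=X^l_{V\setminus U}$, and $x_U$ has its conditional law with parameter $\vartheta$. Then $\nabla k_U(\vartheta)=\E_{Q_\vartheta}T$, and $\nabla^2k_U(\vartheta)$ is the average of the covariances of $T$ given $l$. Put
$$\xi(x)=T(x)-\E_\theta[T\mid x_{V\setminus U}],\qquad Z=Z_U=\nabla\ell_U(\theta)=\frac1N\sum_l\xi(X^l),\qquad I_U=\E_\theta\,\xi\xi^t.$$
The asymptotic variances compared in \eqref{order} are $[I_U^{-1}]_{jj}/N$. We have $\E|Z|^2\leq Cm/N$. By Hoeffding's inequality, $\|Z\|_\infty\leq C\sqrt{\log(2m)/N}$ with high probability.

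Let ${\cal E}$ be the event that, for every $v\in U$, each configuration of the neighbours of $v$ outside $U$ has sample frequency at least $c_0^\Delta/2$. It depends only on the data outside $U$ and has probability at least $1-Cme^{-cN}$. It always holds when $U=V$. The next lemma is a standard conditional variance bound.

\begin{lemma}\label{curv}
We have $I_U\succeq c\,\mathrm{Id}$. On ${\cal E}$, we have $\nabla^2k_U(\vartheta)\succeq c\,\mathrm{Id}$ whenever $\|\vartheta\|_\infty\leq\beta+1$. If moreover $|Z|\leq c$, then $\hat\theta^U$ exists and $|\hat\theta^U-\theta|\leq C|Z|$.
\end{lemma}
\pf Split $U$ into $\Delta+1$ independent sets and let $U'$ be one of them. For a vector $w$, write $\ip wT=f_0+\sum_{v\in U'}x_vf_v$, where $f_v=\sum_{j\ni v}w_jT_{j\setminus v}$ and $T_\emptyset=1$. Neither $f_0$ nor the $f_v$ depend on $x_{U'}$. Given $l$ and $x_{V\setminus U'}$, the $x_v$, $v\in U'$, are independent with variances at least $c$. On ${\cal E}$, every configuration of the neighbours of $v$ has $Q_\vartheta$-probability at least $c$. By Parseval's identity,
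$$w^t\nabla^2k_U(\vartheta)w\geq c\sum_{v\in U'}\E_{Q_\vartheta}f_v^2\geq c\sum_{v\in U'}\sum_{j\ni v}w_j^2.$$
Summing over the sets $U'$ bounds the Hessian. The same argument under $P_\theta$ bounds $I_U$. Finally, $\ell_U(\theta+w)-\ell_U(\theta)\leq|Z||w|-c|w|^2$ for $|w|\leq1$, and $\ell_U$ is concave. $\square$
\vspace{2mm}

For each $j$, choose $v\in j$ and let $\hat\theta^{(1)}_j$ be the one-hop estimate at $v$. These windows have bounded size. So Lemma \ref{curv}, Hoeffding's inequality and a union bound give, for $N\geq C\log(2p)$ and with high probability, the familiar bound
\begin{equation}\label{onehop}
\|\hat\theta^{(1)}-\theta\|_\infty\leq C_1\sqrt{\log(2p)/N}.
\end{equation}
For a single coordinate and $N\geq C$, the error is $O(N^{-1/2})$ with high probability. The same holds for two hops.

\subsection{Ferromagnetic lattice models}
In the lattice model, $V=\{1,\ldots,k\}^d$ with $d\geq2$, and $J$ consists of the sites and the nearest neighbour edges. We set
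$$\Theta_\beta=\{\theta:\ 0\leq\theta_e\leq\beta\mbox{ for all edges }e,\ \ |\theta_v|\leq\beta\mbox{ for all sites }v\}.$$
The estimates are not constrained to lie in $\Theta_\beta$. We write $\dist$ for the distance in the supremum norm. For $d=2$, $\beta_c=\frac12\log(1+\sqrt2)$. We use the Griffiths and FKG inequalities, the basic properties of the random-cluster model (Grimmett, 2006), and the following results.
\begin{enumerate}
\item[(A)] Let $\beta<\beta_c$. In the Ising model on $[-R,R]^d$ with coupling $\beta$, no field and plus boundary condition, the mean of $x_0$ is at most $Ce^{-cR}$ (Aizenman et al., 1987; Duminil-Copin et al., 2019).
\item[(B)] In an Ising model with nonnegative couplings and arbitrary fields on a finite graph, $\E[x_u\mid x_S\equiv1]-\E[x_u\mid x_S\equiv-1]$ is at most its value in zero field, for every set $S$ and every $u\notin S$ (Ding et al., 2023, Theorem 1.1).
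\item[(C)] Let $d\geq3$ and $\beta>\beta_c$. There are an integer $w$ and $c>0$ such that, for every $t$, all pair correlations are at least $c$ in the Ising model on $[-t,t]^2\times[-w,w]^{d-2}$ with coupling $\beta$, no field and free boundary (Bodineau, 2005; Severo, 2024).
\end{enumerate}

\section{Properties of the estimates at every temperature}
In this section the model is any of those in Section 2.1.

\subsection{Windows for which the asymptotic variance is correct}
Without decay of correlations, the second and third derivatives of $k_U$ can have norms that grow with $m$. We avoid bounding them by constructing a probability law that has almost the observed moments and is close to the model.

\begin{theorem}\label{expansion}
If $N\geq Cm\log(2m)$, then with high probability $\hat\theta^U$ exists and
$$|\hat\theta^U-\theta-I_U^{-1}Z|\leq Cm/N.$$
Along any sequence of models, windows and indices $j\in J_U$ with $m^2/N\to0$, the variable $(\hat\theta^U_j-\theta_j)/\sqrt{[I_U^{-1}]_{jj}/N}$ is asymptotically standard normal.
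\end{theorem}
\pf Put $\kappa=m/N$. Condition on the data outside $U$ and assume ${\cal E}$. Then $Q_\theta$ and $H=\nabla^2k_U(\theta)$ are fixed, and the $\xi(X^l)$ are independent and centred, with average covariance $H$. Let $u=H^{-1}Z$ and $g(x)=\ip{u}{\xi(x)}$. We write $\|\cdot\|_s$ for the $L^s$ norm with respect to the remaining data and an independent pair $(l,x)$ of law $Q_\theta$.

For fixed $x$, the variable $Ng(x)$ is a sum of $N$ independent centred terms. They are bounded by $Cm$, and their total variance is $N\xi(x)^tH^{-1}\xi(x)\leq CNm$. Bernstein's inequality gives
\begin{equation}\label{bern}
P(|g(x)|>t)\leq2\exp\{-c\min(t,t^2)/\kappa\}.
\end{equation}
Since $\kappa$ is small, it follows that $\|g\|_{32}\leq C\sqrt\kappa$ and $\|e^{|g|}\|_{16}\leq C$. Hence $\|e^g-1-g\|_8\leq C\kappa$.

The density of $Q_{\theta+u}$ with respect to $Q_\theta$ is $L=e^g/M$, where $M=\E_{Q_\theta}[e^g\mid l]$. Since $\E_{Q_\theta}[g\mid l]=0$, we have $M\geq1$ and $\|M-1\|_8\leq C\kappa$. Therefore
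$$\|L-1-g\|_4\leq C\kappa,\qquad\|1/L\|_2\leq C.$$
Let $g'=g\,{\bf 1}\{|g|>1/4\}$ and $g^\circ=g-g'-\E_{Q_\theta}[g-g'\mid l]$. Then $|g^\circ|\leq1/2$, so $q=(1+g^\circ)Q_\theta$ is a probability law. Also $\|g-g^\circ\|_4\leq2\|g'\|_4\leq8\|g^2\|_4\leq C\kappa$. We bound $\KL$ by the chi-square divergence and obtain
\begin{equation}\label{klq}
\E\,\KL(q\,\|\,Q_{\theta+u})\leq\|1+g^\circ-L\|_4^2\,\|1/L\|_2\leq C\kappa^2.
\end{equation}
Since $\E_{Q_\theta}[\xi g]=Hu=Z$, the moments of $q$ are $\E_qT=\bar T-y$, with $y=\E_{Q_\theta}[\xi g']$. By \eqref{bern} and the assumption $1/\kappa\geq C\log(2m)$,
\begin{equation}\label{y}
\E|y|\leq C\sqrt m\,e^{-c/\kappa}\leq C\kappa.
\end{equation}

By Lemma \ref{curv}, with high probability $\hat\theta^U$ exists, and both $\hat\theta^U$ and $\theta+u$ are within distance 1 of $\theta$. Let $w=\hat\theta^U-\theta-u$. As a function of $\vartheta$, $\KL(q\,\|\,Q_\vartheta)$ equals $\ip{\vartheta}{y}-\ell_U(\vartheta)$ plus a constant. Strong concavity and $\KL(q\,\|\,Q_{\hat\theta^U})\geq0$ give
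$$c|w|^2\leq\ell_U(\hat\theta^U)-\ell_U(\theta+u)\leq\KL(q\,\|\,Q_{\theta+u})+|w||y|.$$
By \eqref{klq}, \eqref{y} and Markov's inequality, $|w|\leq C\kappa$ with high probability.

It remains to replace $H$ by $I_U$. The conditional mean of $|(H^{-1}-I_U^{-1})Z|^2$ is
$$\frac1N\,\mathrm{tr}\big[I_U^{-1}(I_U-H)H^{-1}(I_U-H)I_U^{-1}\big]\leq\frac CN\,\mathrm{tr}\big[(H-I_U)^2\big].$$
Each entry of $H-I_U$ is an average of $N$ independent bounded centred variables. So the right side has mean at most $C\kappa^2$, which proves the expansion.

Finally, $(I_U^{-1}\xi)_j$ is bounded by $C\sqrt m$ and has variance $[I_U^{-1}]_{jj}\in[1,C]$. The last statement follows from Lindeberg's theorem, since $\varepsilon$ is arbitrary. $\square$

\subsection{A distributed estimate as accurate as the global one}
Let $\Theta=[-\beta-1,\beta+1]^J$ and let $\hat\theta^\Theta$ maximize the global likelihood over $\Theta$. It always exists. It equals $\hat\theta$ whenever $\hat\theta\in\Theta$, as is the case in Theorems \ref{high} and \ref{low} below.

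Partition $V$ into windows $U_1,U_2,\ldots$, and let $n_{\rm cut}$ be the number of $j\in J$ that meet more than one of them. Maximize each $\ell_{U_i}$ under the same bounds. Let $\tilde\theta_j$ be the value obtained in any window that meets $j$. The idea of cutting a graph to approximate its partition function is that of Jung and Shah (2007). See El Alaoui and Montanari (2021) for its use in other Bayesian problems.

\begin{theorem}\label{dominate}
\begin{enumerate}
\item[(1.)] For every data set, $|\tilde\theta-\hat\theta^\Theta|^2\leq Cn_{\rm cut}$.
\item[(2.)] Let $\pi$ be a prior on $\Theta$ with independent log-concave coordinates. There is an estimate, computed separately in each window, whose Bayes risk for the loss $|\cdot|^2$ exceeds the minimum over all estimates by at most $Cn_{\rm cut}$.
\end{enumerate}
\end{theorem}
\pf Let $\ell_i^\circ$ be the average log-likelihood of the model on $U_i$ that keeps only the $j\subset U_i$. Deleting one interaction changes an average log-likelihood, conditional or not, by at most $2(\beta+1)$ on $\Theta$. Hence
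$$\sup_\Theta\Big|\ell_V-\sum_i\ell_i^\circ\Big|\leq Cn_{\rm cut},\qquad\sum_i\sup_\Theta|\ell_{U_i}-\ell_i^\circ|\leq Cn_{\rm cut}.$$
It follows that $\ell_V(\tilde\theta)\geq\ell_V(\hat\theta^\Theta)-Cn_{\rm cut}$. Lemma \ref{curv} with $U=V$ gives (1.).

For (2.), let $\Pi\propto\pi e^{N\ell_V}$ be the posterior and let $\Pi^\circ\propto\pi\exp(N\sum_i\ell_i^\circ)$. The latter is a product measure, so its mean is computed window by window. We have $\KL(\Pi^\circ\,\|\,\Pi)\leq CNn_{\rm cut}$. By Lemma \ref{curv}, $\Pi$ is strongly log-concave with constant $cN$. The transportation inequality for such measures (Bobkov and Ledoux, 2000) bounds the squared distance between the two means by $2\KL(\Pi^\circ\,\|\,\Pi)/(cN)\leq Cn_{\rm cut}$. The excess Bayes risk is the expectation of this squared distance. $\square$
\vspace{2mm}

On the lattice, cubes of side $R$ give $n_{\rm cut}\leq dp/R$. Let $\theta^*_j$ be the point nearest to $\tilde\theta_j$ in the interval $\hat\theta^{(1)}_j\pm C_1\sqrt{\log(2p)/N}$. When \eqref{onehop} holds, this interval contains $\theta_j$, so $|\theta^*_j-\theta_j|\leq|\tilde\theta_j-\theta_j|$. We obtain the following.

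\begin{corollary}\label{both}
On the lattice, for any $\beta$, any $\|\theta\|_\infty\leq\beta$ and $N\geq C\log(2p)$, with high probability
$$\frac{|\theta^*-\theta|}{\sqrt p}\leq\frac{|\hat\theta^\Theta-\theta|}{\sqrt p}+\frac C{\sqrt R}\qquad\mbox{and}\qquad\|\theta^*-\theta\|_\infty\leq C\sqrt{\frac{\log(2p)}N}.$$
\end{corollary}
For $R\gg N$ the extra term is $o(N^{-1/2})$, whatever the size of the lattice.

\section{The transition at the Curie point}
From now on we consider the lattice model of Section 2.3.

\subsection{Below the critical coupling}
Estimated couplings can be negative, so we need spatial mixing on a neighbourhood of $\Theta_\beta$. We obtain it from (A) and (B) by a finite-size argument in the manner of Dobrushin and Shlosman (1987). For constant couplings it is Corollary 1.8 of Ding et al.\ (2023).

\begin{lemma}\label{mix}
Let $\beta<\beta_c$. There is $\eta\in(0,1)$ such that the following holds whenever $\theta\in\Theta_\beta$ and $\|\vartheta-\theta\|_\infty\leq\eta$. Condition $P_\vartheta$ on the values at any set of sites. For every $Y\subset V$, changing the value at one conditioned site $u$ changes the law of $x_Y$ by at most $Ce^{-c\,\dist(u,Y)}$ in total variation.
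\end{lemma}
\pf Keep the conditioning at the sites other than $u$; these act as fields. Let $S$ be the set of unconditioned sites at distance exactly $R$ from $u$. Under $\theta$, the probability that $x_u=1$ given $x_S$ varies with $x_S$ by at most $\delta=Ce^{-cR}$. This follows from monotonicity in $x_S$, (B), Griffiths' inequality and (A). Replacing $\theta$ by $\vartheta$ changes this probability by $O(R^d\eta)$. So the variation under $\vartheta$ is at most $2\delta$ once $\eta$ is small in terms of $R$.

By Bayes' formula, the laws of $x_S$ given $x_u=1$ and given $x_u=-1$ differ by at most $2\delta/c_0$. We fix $R$ so that $2\delta|S|/c_0\leq1/2$ for all such $S$, and then fix $\eta$.

Let $\psi(t)$ be the supremum of the total variation distance in the statement, over all conditionings and all $u,Y$ with $\dist(u,Y)>t$. If $\dist(u,Y)>t+R$, then $x_Y$ is independent of $x_u$ given $x_S$. Changing $x_S$ one site at a time changes the law of $x_Y$ by at most $|S|\psi(t)$. An optimal coupling of $x_S$ thus gives $\psi(t+R)\leq\psi(t)/2$. $\square$

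\begin{theorem}\label{high}
Let $\beta<\beta_c$, $\theta\in\Theta_\beta$ and $N\geq C\log(2p)$. For every window $U$, with high probability $\hat\theta^U$ and $\hat\theta$ exist and
\begin{eqnarray}
\|\hat\theta^U-\theta\|_\infty&\leq&C\sqrt{\log(2p)/N},\label{h1}\\
\|\hat\theta-\theta-I_V^{-1}Z_V\|_\infty&\leq&C\log(2p)/N,\label{h2}\\
|\hat\theta^U_j-\hat\theta_j|&\leq&Ce^{-c\,\dist(j,V\setminus U)}\quad\mbox{for all }j\in J_U.\label{h3}
\end{eqnarray}
\end{theorem}
\pf We work on ${\cal E}$, and measure distances between indices through one chosen site of each. Let $\|\vartheta-\theta\|_\infty\leq\eta$. By Lemma \ref{mix}, the $(i,j)$ entry of $\nabla^2k_U(\vartheta)$ is $O(e^{-c\,\dist(i,j)})$. A third derivative is an average of third cumulants. Among three indices of diameter $t$, one is at distance at least $t/2$ from both others, so their cumulant is $O(e^{-ct})$. Summing over the lattice, we get for $\|w\|_\infty\leq\eta$
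\begin{equation}\label{taylor}
\nabla k_U(\theta+w)=\nabla k_U(\theta)+\nabla^2k_U(\theta)w+\Psi(w),\qquad\|\Psi(w)\|_\infty\leq C\|w\|_\infty^2.
\end{equation}

Let $H$ be any average of such Hessians. We bound its inverse as in Combes and Thomas (1973). Fix $j$ and let $\Omega$ be diagonal with entries $e^{\gamma\,\dist(i,j)}$. For small $\gamma$, the absolute row and column sums of $\Omega H\Omega^{-1}-H$ are $O(\gamma)$, and so is its operator norm. Since $H\succeq c\,\mathrm{Id}$, the matrix $\Omega H^{-1}\Omega^{-1}$ has norm at most $C$ for a small constant $\gamma$. Hence
\begin{equation}\label{inv}
|[H^{-1}]_{ij}|\leq Ce^{-\gamma\,\dist(i,j)},
\end{equation}
and $H^{-1}$ is bounded for the supremum norm.

Take $H=\nabla^2k_U(\theta)$. When $\|Z\|_\infty$ is small, \eqref{taylor} and \eqref{inv} show that $w\mapsto H^{-1}(Z-\Psi(w))$ maps the cube $\|w\|_\infty\leq C\|Z\|_\infty$ into itself. By Brouwer's theorem it has a fixed point, and this point solves the likelihood equation. This gives \eqref{h1}. It also gives \eqref{h2}, since $H=I_V$ when $U=V$.

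The global likelihood equation is $\bar T=\E_{\hat\theta}T$. So the $i$th coordinate of $\nabla\ell_U(\hat\theta)$ is the average over $l$ of $\E_{\hat\theta}T_i-\E_{\hat\theta}[T_i\mid X^l_{V\setminus U}]$. By Lemma \ref{mix} it is $O(e^{-c\,\dist(i,V\setminus U)})$. On the other hand, $\nabla\ell_U(\hat\theta)=H(\hat\theta^U-\hat\theta)$, where $H$ is now the average Hessian on the segment between the two estimates. Then \eqref{inv} gives \eqref{h3}. $\square$
\vspace{2mm}

\noindent{\bf Remark 1:} By \eqref{h2} and \eqref{inv}, each coordinate of the global mle is asymptotically normal, with the variance in \eqref{order}, as soon as $N\gg\log^2(2p)$. By \eqref{h3}, the central coordinates of the $r$-hop estimate have the same limit for every $r\geq C\log N$.

\subsection{The bias at an edge joining two regions}
Let $A,B\subset V$ be disjoint sets joined by exactly one edge $e=\{a,b\}$, with $a\in A$ and $b\in B$. Put $D=A\cup B$ and $n=|D|$. Let $\partial D$ be the set of sites outside $D$ with a neighbour in $D$. We consider the parameter
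\begin{equation}\label{bad}
\theta_j=\beta\mbox{ for the edges }j\subset D,\qquad\theta_j=0\mbox{ for all other }j\in J.
\end{equation}
Under $P_\theta$, $x_D$ follows an Ising law $\nu$ with no field, and the other variables are independent fair signs.

For $s\in\partial D$, let $\rho_s^A\in[0,1]$ be the squared norm of the projection of $x_a$, in $L^2(\nu)$, on the span of $\{x_u:\,u\in A,\ u\sim s\}$. Define $\rho^B_s$ in the same way from $b$ and $B$. With $\tau=\tanh\beta$, set
\begin{equation}\label{gamma}
\Gamma=\sum_{s\in\partial D}\frac{\tau\rho_s^A\rho_s^B}{1-\tau^2\rho_s^A\rho_s^B}.
\end{equation}
In the next lemma the window may have many more sites than there are observations.

\begin{lemma}\label{bias}
Let $U$ contain every site within two steps of $D$. If $n\geq C$ and $N\geq C(n+\log m)$, then with high probability $\hat\theta^U$ exists, $\|\hat\theta^U-\theta\|_\infty\leq1$, and
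$$\hat\theta^U_e-\theta_e=\frac\Gamma N+O\big(N^{-1/2}+(n/N)^{3/2}\big).$$
\end{lemma}
\pf Put $\kappa=n/N$ and $\zeta=n^{1/6}/\sqrt N$, so that $\zeta\leq\sqrt\kappa$ and $n\zeta^3=\kappa^{3/2}$. For $s\in U\setminus D$, let $\phi_s=(1,(x_u)_{u\sim s})$ and let $z_s$ be the sample mean of $x_s\phi_s$. This is the block of $Z$ indexed by the $j\ni s$. Let $Z'$ be the block indexed by the $j\subset D$. By the inequalities of Markov and Hoeffding, we may assume that ${\cal E}$ holds and that
\begin{equation}\label{good}
\|Z\|_\infty\leq C\sqrt{\frac{\log m}N},\qquad|Z'|^2+\sum_{s\in\partial D}|z_s|^2\leq C\kappa.
\end{equation}
We may also assume that $|z_s|\leq\zeta$ for all $s\notin D$ within two steps of $D$, since this fails with probability at most $Cn\exp(-cn^{1/3})$.

In Steps 1 to 3, $\vartheta$ is any solution of
\begin{equation}\label{homot}
\nabla k_U(\vartheta)=\nabla k_U(\theta)+tZ,\qquad\|\vartheta-\theta\|_\infty\leq1,
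\end{equation}
for some $t\in[0,1]$. The likelihood equation is the case $t=1$.
\vspace{2mm}

\noindent{\it Step 1: the parameters outside $D$.} For $s\in U\setminus D$, let $\delta_s=(\vartheta_j)_{j\ni s}$. The mean of $x_s$ given the other variables is $\tanh\ip{\delta_s}{\phi_s}$. So \eqref{homot} gives
\begin{equation}\label{site}
tz_s=\E_{Q_\vartheta}\big[\phi_s\tanh\ip{\delta_s}{\phi_s}\big].
\end{equation}
Every configuration of the neighbours of $s$ has probability at least $c$. The inner product of the right side with $\delta_s$ is therefore at least $c|\delta_s|^2$, and
\begin{equation}\label{delta}
|\delta_s|\leq C|z_s|.
\end{equation}

\noindent{\it Step 2: the fitted law of $x_D$.} Let $\hat\nu$ be the law of $x_D$ under $Q_\vartheta$. Let $\nu_\vartheta$ be the Ising law on $D$ with parameters $(\vartheta_j)_{j\subset D}$. Given $l$, the law of $x_D$ is proportional to $\nu_\vartheta e^{W_l}$, where
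$$W_l(x_D)=\log\sum_{x_{U\setminus D}}\exp\sum_{j\in J_U,\,j\not\subset D}\vartheta_jT_j(x).$$
This expression makes sense for $x_D\in[-1,1]^D$. We compare it with
$$W(x_D)=\frac12\sum_{s\in\partial D}g_s(x_D)^2,\qquad g_s(x_D)=\vartheta_s+\sum_{u\in D,\,u\sim s}\vartheta_{su}x_u.$$
For $u\in D$ we have $\partial W_l/\partial x_u=\sum_{s\in\partial D,\,s\sim u}\vartheta_{su}\mu_s$, where $\mu_s$ is the mean of $x_s$ under the weights in the sum defining $W_l$. Each $\mu_s$ is a mean of $\tanh\ip{\delta_s}{\phi_s}$. By \eqref{delta}, $\mu_s=O(\zeta)$ within two steps of $D$. For $s\in\partial D$ it follows that
$$\mu_s=g_s(x_D)+\sum_{s'\notin D,\,s'\sim s}\vartheta_{ss'}\mu_{s'}+O(\zeta^3)=g_s(x_D)+O(\zeta^2).$$
So all partial derivatives of $W_l-W$ are $O(\zeta^3)$, and its oscillation is $O(n\zeta^3)$. We normalize and average over $l$. Together with \eqref{good} and \eqref{delta}, this gives
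\begin{equation}\label{marg}
\hat\nu\propto\nu_\vartheta\,e^{W+W'},\qquad0\leq W\leq C\kappa,\qquad|W'|\leq C\kappa^{3/2}.
\end{equation}

\noindent{\it Step 3: existence.} Let $w=(\vartheta_j-\theta_j)_{j\subset D}$. By \eqref{homot} and \eqref{marg},
$$\KL(\hat\nu\,\|\,\nu)+\KL(\nu\,\|\,\hat\nu)=t\ip{w}{Z'}+(\E_{\hat\nu}-\E_\nu)(W+W')\leq C\sqrt\kappa\,|w|+C\kappa.$$
By \eqref{marg} and Lemma \ref{curv} for the model on $D$,
$$\KL(\nu\,\|\,\hat\nu)\geq\KL(\nu\,\|\,\nu_\vartheta)-C\kappa\geq c|w|^2-C\kappa.$$
Hence $|w|\leq C\sqrt\kappa$. By Pinsker's inequality and \eqref{marg},
\begin{equation}\label{tv}
\|\hat\nu-\nu\|_{TV}+\|\nu_\vartheta-\nu\|_{TV}\leq C\sqrt\kappa.
\end{equation}
In view of \eqref{good}, \eqref{delta} and the assumption on $N$, every solution of \eqref{homot} in fact satisfies $\|\vartheta-\theta\|_\infty\leq1/2$. The set of $t\in[0,1]$ for which \eqref{homot} has a solution is therefore open, by the inverse function theorem. It is closed by compactness and contains 0. So it contains 1, and from now on $\vartheta=\hat\theta^U$.
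\vspace{2mm}

\noindent{\it Step 4: the odds ratio at $e$.} For a function $f$ on $\{-1,1\}^2$, put $\lambda[f]=\frac14\sum\sigma\sigma'f(\sigma,\sigma')$. We write $\hat\nu(\sigma,\sigma')$ for the probability that $(x_a,x_b)=(\sigma,\sigma')$, and similarly for the other laws. Since $e$ is the only edge between $A$ and $B$, we have $\lambda[\log\nu_\vartheta]=\vartheta_e$ and $\lambda[\log\nu]=\theta_e$.

By the likelihood equation, $\hat\nu(\sigma,\sigma')$ is the observed frequency. Thus $\lambda[\log\hat\nu]=\theta_e+O(N^{-1/2})$ with high probability. On the other hand, \eqref{marg} and \eqref{tv} give
$$\lambda[\log\hat\nu]=\vartheta_e+\lambda\big[\log\E_{\nu_\vartheta}(e^{W+W'}\mid\sigma,\sigma')\big]=\vartheta_e+\lambda\big[\E_\nu(W\mid\sigma,\sigma')\big]+O(\kappa^{3/2}).$$
Let $\alpha_s^A$ be the vector, indexed like $\phi_s$, with entry $\E_\nu x_ax_u$ at each neighbour $u\in A$ and zero elsewhere. Define $\alpha_s^B$ in the same way. Under $\nu$, given $(\sigma,\sigma')$, the vectors $x_A$ and $x_B$ are independent, with laws depending only on $\sigma$ and on $\sigma'$ respectively. By symmetry, the conditional mean of $x_u$ is $\sigma\E_\nu x_ax_u$ for $u\in A$, and likewise in $B$. Only the products of an $A$-term and a $B$-term in $g_s^2$ survive $\lambda$. We obtain
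\begin{equation}\label{shift}
\vartheta_e-\theta_e=-\sum_{s\in\partial D}\ip{\delta_s}{\alpha_s^A}\ip{\delta_s}{\alpha_s^B}+O(N^{-1/2}+\kappa^{3/2}).
\end{equation}

\noindent{\it Step 5: the sum in \eqref{shift}.} For $s\in\partial D$, let $\Sigma_s=\E_\theta\phi_s\phi_s^t\succeq c\,\mathrm{Id}$. We have $\E_{Q_\vartheta}\phi_s\phi_s^t=\Sigma_s+O(\sqrt\kappa)$. Indeed, the entries involving only sites of $D$ are covered by \eqref{tv}. An off-diagonal entry involving a site $s'\notin D$ is $O(\zeta)$, as we see by conditioning on all variables but $x_{s'}$. So \eqref{site} and \eqref{delta} give $\delta_s=\Sigma_s^{-1}z_s+O(\sqrt\kappa\,|z_s|)$. By \eqref{good}, the sum in \eqref{shift} equals $Y+O(\kappa^{3/2})$, where
$$Y=\sum_{s\in\partial D}\ip{\Sigma_s^{-1}z_s}{\alpha_s^A}\ip{\Sigma_s^{-1}z_s}{\alpha_s^B}.$$

Since $\E z_sz_s^t=\Sigma_s/N$, we have $N\E Y=\sum_s(\alpha_s^A)^t\Sigma_s^{-1}\alpha_s^B$. The matrix $\Sigma_s$ is the direct sum of an identity matrix and a block indexed by the neighbours of $s$ in $D$. Its $(A,B)$ block is $\tau\alpha_s^A(\alpha_s^B)^t$. Orthonormalize the neighbours in $A$, starting from the projection of $x_a$, and do the same in $B$. The vectors $\alpha_s^A,\alpha_s^B$ become coordinate vectors of lengths $(\rho_s^A)^{1/2}$ and $(\rho_s^B)^{1/2}$. The only remaining correlation is $\tau(\rho_s^A\rho_s^B)^{1/2}$, between these two coordinates. Inverting this $2\times2$ block gives $\E Y=-\Gamma/N$.

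Finally,
$$Y=N^{-2}\sum_s\sum_{l,l'}X_s^lX_s^{l'}f_s(X_D^l)f'_s(X_D^{l'})$$
for some bounded functions $f_s,f_s'$. The terms with $l=l'$ form a sum of $N$ independent variables of size $O(n/N^2)$. The other terms are centred, and are uncorrelated for distinct $(s,\{l,l'\})$ because the $X_s^l$ are independent fair signs. Hence $\mathrm{var}(Y)\leq C(n^2/N^3+n/N^2)\leq C/N$. Chebyshev's inequality and \eqref{shift} complete the proof. $\square$

\subsection{Two interlocking ordered regions}
We now make $\Gamma$ proportional to the volume. The two regions must face each other at a positive fraction of their sites, and each must be ordered. In the plane this takes some care, because a strip of bounded width is never ordered.

\begin{lemma}\label{geom}
Let $\beta>\beta_c$. For every integer $R\geq C$, a cube of side $R$ contains disjoint sets $A,B$, joined by exactly one edge, with $\Gamma\geq cR^d$. In particular $cR^d\leq n\leq R^d$.
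\end{lemma}
\pf We construct disjoint sets $A,B_0$ with no edge between them, and at least $cR^d$ further sites, called links, with two properties.
\begin{itemize}
\item Each link has exactly one neighbour in $A$ and one in $B_0$.
\item In the Ising model on $A$ with coupling $\beta$, no field and free boundary, any two neighbours of links have correlation at least $c$. The same holds in $B_0$.
\end{itemize}
We then choose a link $b$, put $B=B_0\cup\{b\}$, and let $a$ be its neighbour in $A$. By Griffiths' inequalities, every other link $s$ has $\rho_s^A,\rho_s^B\geq c$. So $\Gamma\geq cR^d$ by \eqref{gamma}. The lower bound on $n$ follows from $\Gamma\leq Cn$.
\vspace{2mm}

\noindent{\it The case $d\geq3$.} Take $w$ from (C) and $t$ of order $R$. Let $A=[-t,t]^{d-1}\times[1,2w+1]$ and let $B_0$ be its reflection in the last coordinate. The links are the sites of $[-t,t]^{d-1}\times\{0\}$. Two sites of $A$ that differ in one coordinate lie in a common copy, inside $A$, of the slab in (C). Griffiths' inequalities then bound all correlations in $A$ below by $c^d$.
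\vspace{2mm}

\noindent{\it The case $d=2$: construction.} Put $w_i=2i^2+1$. We define rectangular patterns ${\cal P}_i$ of length $l_i$ and height $h_i$, in which each site is in $A$, in $B_0$, or empty. The top $w_i$ rows of ${\cal P}_i$ are in $A$ and the bottom $w_i$ rows are in $B_0$. We call them its bars.

The pattern ${\cal P}_0$ is a column of three sites whose middle site is empty; this site is a link. To form ${\cal P}_{i+1}$, give two copies of ${\cal P}_i$ a quarter turn and place them side by side, with one empty column between them. Add a row above, in which only the sites over the two $A$-bars are occupied, by $A$. Add a row below, in which only the sites under the two $B_0$-bars are occupied, by $B_0$. Then add $w_{i+1}$ full rows of $A$ on top and $w_{i+1}$ full rows of $B_0$ at the bottom.

By induction, $A$ and $B_0$ are never adjacent, and ${\cal P}_i$ has $2^i$ links, each with one neighbour in each set. Moreover
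$$l_{i+1}=2h_i+1,\qquad h_{i+1}=l_i+2+2w_{i+1}.$$
Thus $l_{i+2}=2l_i+O(w_{i+1})$, and $l_i,h_i\leq C2^{i/2}$. We take the largest $K$ such that ${\cal P}_K$ fits in the square, so that $2^K\geq cR^2$.

A neighbour $u\in A$ of a link lies in nested copies of ${\cal P}_0,\ldots,{\cal P}_K$. Let ${\cal R}_i\subset A$ be the $A$-bar of the $i$th copy, prolonged for $i<K$ across the added row and across the next bar. It is a rectangle of width $w_i$ and length $O(2^{i/2})$. Let $y_i$ be the site where the midlines of ${\cal R}_i$ and ${\cal R}_{i+1}$ cross. The square of side $w_i$ centred at $y_i$ lies in both rectangles. Hence the segment from $y_i$ to $y_{i+1}$ stays at distance more than $i^2$ from $A^c$.

Given a second such site $u'$, follow the segments through $u,y_0,\ldots,y_{K-1},y'_{K-1},\ldots,y_0',u'$. The middle segment lies in ${\cal R}_K$, at distance more than $(K-1)^2$ from $A^c$. For each fixed $\gamma>0$, this path satisfies
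\begin{equation}\label{path}
\sum_{y\ \mathrm{on\ the\ path}}e^{-\gamma\,\dist(y,A^c)}\leq C\sum_{i\geq0}2^{i/2}e^{-\gamma i^2}<\infty,
\end{equation}
uniformly in $K$.
\vspace{2mm}

\noindent{\it The case $d=2$: correlations.} Let $\varphi$ be the free random-cluster measure on $A$ with cluster weight 2 and edge parameter $1-e^{-2\beta}$. Declare all other lattice edges closed. The correlation of $x_u$ and $x_{u'}$ is $\varphi(u\leftrightarrow u')$.

For an edge $f$ of the path, choose an endpoint $y_f$. Let $\Lambda_f$ be the largest square centred at $y_f$ whose corners are sites and whose sites are all in $A$. Let $E_f$ be the increasing event that no dual circuit crosses $f$, crosses only closed edges, and leaves $\Lambda_f$.

The event $E_f$ holds when $f$ is open, so $\varphi(E_f)\geq c$. If it fails, a dual path crossing only closed edges joins a face at $y_f$ to the outside of $\Lambda_f$. On $\Lambda_f$, the measure $\varphi$ dominates the free measure of $\Lambda_f$. The dual of that measure is wired, with a dual coupling smaller than $\beta_c$. So (A) gives $1-\varphi(E_f)\leq Ce^{-\gamma\,\dist(y_f,A^c)}$ for some $\gamma>0$. The two bounds together give
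$$\varphi(E_f)\geq\exp\{-Ce^{-\gamma\,\dist(y_f,A^c)}\}.$$

If $u$ and $u'$ are not connected, a dual circuit crossing only closed edges separates them. It crosses some edge $f$ of the path and surrounds $u$ or $u'$. Both sites have a neighbour outside $A$, so neither is interior to $\Lambda_f$, and the circuit must leave $\Lambda_f$. Thus $\bigcap_fE_f$ implies $u\leftrightarrow u'$. By the FKG inequality and \eqref{path},
$$\varphi(u\leftrightarrow u')\geq\prod_f\varphi(E_f)\geq c.$$
The same argument applies to $B_0$. $\square$

\subsection{Above the critical coupling}
\begin{theorem}\label{low}
Let $\beta>\beta_c$. Let $U$ be a window of $m$ sites that contains a cube of $m_0$ sites, and suppose that $C\log(2m)\leq N\leq c\,m_0^2$. There are $\theta\in\Theta_\beta$ and an edge $e$ at the centre of the cube such that, with high probability, $\hat\theta^U$ exists and
$$\hat\theta^U_e-\theta_e\geq c\min(1,m_0/N).$$
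\end{theorem}
\pf Let $\gamma$ be a small constant and let $R$ be the integer part of $(\gamma\min(m_0,N))^{1/d}$. Take the sets of Lemma \ref{geom}, translated so that $a$ is a central site of the cube, and take $\theta$ as in \eqref{bad}. For small $\gamma$ and $R\geq C$, all sites within two steps of $D$ are in $U$. Also $n\leq\gamma N$ and $\Gamma\geq c_1n$, where $c_1>0$ does not depend on $\gamma$. Lemma \ref{bias} gives
$$\hat\theta^U_e-\theta_e\geq(c_1-C\sqrt\gamma)\frac nN-\frac C{\sqrt N}.$$
Fix $\gamma$ so that $C\sqrt\gamma\leq c_1/2$. We have $n\geq c\gamma\min(m_0,N)$. The constants in the range of $N$ can therefore be chosen so that $R\geq C$ and $C/\sqrt N\leq c_1n/(4N)$. The result follows. $\square$
\vspace{2mm}

Consider the $r$-hop window at the centre of the lattice, with $r\leq k/2$. Both $m$ and $m_0$ are of order $r^d$. If $r\ll N^{1/(2d)}$, Theorem \ref{expansion} shows that the error is governed by the asymptotic variance, at every temperature. If $r\gg N^{1/(2d)}$, $N\geq C\log(2r)$ and $\beta>\beta_c$, Theorem \ref{low} gives an error much larger than $N^{-1/2}$ as $N\to\infty$. At the same parameter, the one-hop and two-hop errors are $O(N^{-1/2})$, so the comparison in \eqref{order} is reversed. Theorem \ref{low} also shows that the remainder $m/N$ in Theorem \ref{expansion} cannot be improved.

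\begin{corollary}\label{complexity}
Let $N(p)$ be the smallest integer such that, for all $N\geq N(p)$ and all $\theta\in\Theta_\beta$, with probability at least $3/4$ the global mle exists and satisfies $\|\hat\theta-\theta\|_\infty\leq\delta$. For every sufficiently small fixed $\delta>0$, as $p=k^d\to\infty$,
$$N(p)\asymp\log p\quad\mbox{if }\beta<\beta_c,\qquad\qquad N(p)\asymp p\quad\mbox{if }\beta>\beta_c.$$
For the estimates $\hat\theta^{(1)}$ and $\theta^*$, the corresponding number is $O(\log p)$ for every $\beta$.
\end{corollary}
\pf Take $\varepsilon=1/4$. The upper bounds follow from Theorem \ref{high}, Lemma \ref{curv}, \eqref{onehop} and Corollary \ref{both}. The lower bound of order $p$ is Theorem \ref{low} with $U=V$ and $N=p$. Finally, let $\theta=0$ and $N\leq\frac12\log_2p$. With probability tending to one, some variable is constant in the sample, and the mle does not exist. $\square$
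\vspace{2mm}

\noindent{\bf Remark 2:} The failure extends to likelihood ratio tests. Take $U=V$ in Theorem \ref{low}. The estimate is within $1/2$ of $\theta$ in the supremum norm. By Lemma \ref{curv} and concavity, the deviance for testing the true value of $\theta_e$ is then at least $c\min(N,p^2/N)$, although the test has one degree of freedom.

\section{Conclusion}
For ferromagnetic lattice models, the Curie point decides whether the global mle is the right target for distributed estimation. Below the critical coupling it is, and a logarithmic number of hops reaches it. Above, the asymptotic variances remain correct up to $N^{1/(2d)}$ hops and, in the worst case, no further. The global mle then needs exponentially more observations than the one-hop estimate.

Several questions remain open. We have not treated $\beta=\beta_c$. Theorem \ref{low} is a worst case statement: its parameter has some zero couplings, and it depends on $N$ when $N<m_0$. We do not know what happens when all couplings are bounded below by a positive constant. For $N$ between $Cm$ and $Cm\log(2m)$, our upper bound on the error is only $O(\sqrt{m/N})$, from Lemma \ref{curv}. Finally, the windows in Corollary \ref{both} are too large for exact computation in practice, and it would be useful to know how small they can be.

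\section{References}
{\parindent0pt\parskip2mm

Aizenman, M., Barsky, D.J. and Fern\'andez, R. (1987), The phase transition in a general class of Ising-type models is sharp, {\it J. Stat. Phys.}, {\bf 47}, 343--374.

Bento, J. and Montanari, A. (2009), Which graphical models are difficult to learn?, {\it Advances in Neural Information Processing Systems}, {\bf 22}.

Besag, J. (1975), Statistical analysis of non-lattice data, {\it The Statistician}, {\bf 24}, 179--195.

Bobkov, S.G. and Ledoux, M. (2000), From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities, {\it Geom. Funct. Anal.}, {\bf 10}, 1028--1052.

Bodineau, T. (2005), Slab percolation for the Ising model, {\it Probab. Theory Related Fields}, {\bf 132}, 83--118.

Bradley, J.K. and Guestrin, C. (2012), Sample complexity of composite likelihood, {\it International Conference on Artificial Intelligence and Statistics}.

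Combes, J.M. and Thomas, L. (1973), Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators, {\it Comm. Math. Phys.}, {\bf 34}, 251--270.

Ding, J., Song, J. and Sun, R. (2023), A new correlation inequality for Ising models with external fields, {\it Probab. Theory Related Fields}, {\bf 186}, 477--492.

Dobrushin, R.L. and Shlosman, S.B. (1987), Completely analytical interactions: constructive description, {\it J. Stat. Phys.}, {\bf 46}, 983--1014.

Duminil-Copin, H., Raoufi, A. and Tassion, V. (2019), Sharp phase transition for random-cluster and Potts models via decision trees, {\it Ann. of Math.}, {\bf 189}, 75--99.

El Alaoui, A. and Montanari, A. (2021), On the computational tractability of statistical estimation on amenable graphs, {\it Probab. Theory Related Fields}, {\bf 181}, 815--864.

Grimmett, G. (2006), {\it The Random-Cluster Model}, Springer.

Jan\v{z}ura, M. (1997), Asymptotic results in parameter estimation for Gibbs random fields, {\it Kybernetika}, {\bf 33}, 133--159.

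Jung, K. and Shah, D. (2007), Local algorithms for approximate inference in minor-excluded graphs, {\it Advances in Neural Information Processing Systems}, {\bf 20}.

Koehler, F., Heckett, A. and Risteski, A. (2023), Statistical efficiency of score matching: the view from isoperimetry, {\it International Conference on Learning Representations}.

Liang, P. and Jordan, M.I. (2008), An asymptotic analysis of generative, discriminative, and pseudolikelihood estimators, {\it International Conference on Machine Learning}.

Liu, Q. and Ihler, A. (2012), Distributed parameter estimation via pseudo-likelihood, {\it International Conference on Machine Learning}.

Massam, H. and Wang, N. (2013), Distributed parameter estimation of discrete hierarchical models via marginal likelihoods, arXiv:1310.5666.

Massam, H. and Wang, N. (2015), A local approach to estimation in discrete loglinear models, arXiv:1504.05434.

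Meng, Z., Wei, D., Wiesel, A. and Hero, A.O. (2013), Distributed learning of Gaussian graphical models via marginal likelihoods, {\it International Conference on Artificial Intelligence and Statistics}, 39--47.

Mizrahi, Y.D., Denil, M. and de Freitas, N. (2014), Distributed parameter estimation in probabilistic graphical models, arXiv:1406.3070.

Neyman, J. and Scott, E.L. (1948), Consistent estimates based on partially consistent observations, {\it Econometrica}, {\bf 16}, 1--32.

Portnoy, S. (1988), Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity, {\it Ann. Statist.}, {\bf 16}, 356--366.

Ravikumar, P., Wainwright, M.J. and Lafferty, J.D. (2010), High-dimensional Ising model selection using $\ell_1$-regularized logistic regression, {\it Ann. Statist.}, {\bf 38}, 1287--1319.

Severo, F. (2024), Slab percolation for the Ising model revisited, {\it Electron. Commun. Probab.}, {\bf 29}.

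Sur, P. and Cand\`es, E.J. (2019), A modern maximum-likelihood theory for high-dimensional logistic regression, {\it Proc. Natl. Acad. Sci. USA}, {\bf 116}, 14516--14525.

Vuffray, M., Misra, S. and Lokhov, A.Y. (2019), Efficient learning of discrete graphical models, arXiv:1902.00600.

Wiesel, A. and Hero, A.O. (2012), Distributed covariance estimation in Gaussian graphical models, {\it IEEE Trans. Signal Process.}, {\bf 60}, 211--220.

}
\end{document}
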